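# CRITICAL MIXING RATES FOR SERIES ESTIMATION IN ADDITIVE STOCHASTIC REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how slowly an additive stochastic regression may mix before generalized cross-validation (GCV) ceases to be asymptotically optimal for the average squared error. The errors are homoscedastic martingale differences with bounded conditional fourth moments, and the number of series terms lies between a positive power of the sample size $T$ and $O(T^c)$, $c<1$. For trigonometric series and a design density bounded away from zero, $\beta$-mixing of order $n^{-a}$ with $a>c/\{2(1-c)\}$ suffices. This is half the exponent needed by the usual Gram matrix argument. For general series obeying a standard sup-norm bound, and $c<1/2$, $\alpha$-mixing with $a>c/(1-c)$ suffices. With two or more components, the first exponent cannot be lowered when $c\le1/2$, nor the second when $c\le1/3$. Our examples use sine series and linear splines respectively, and in them GCV loses by a power of $T$ along a sequence of sample sizes.

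**Key words and phrases:** Additive model, counterexample, generalized cross-validation, mixing rate, Remez inequality, stochastic regression, trigonometric series, truncation parameter.

## 1. Introduction

Series methods reduce additive nonparametric regression to least squares and the choice of truncation parameters. Gao, Tong and Wolff (2001), hereafter GTW, studied this choice in the model

$$Y_t=g(X_t)+e_t,\qquad g(x)=\sum_{i=1}^p g_i(x_i),\qquad t=1,\dots,T,\tag{1.1}$$

where the errors are martingale differences and the regressors may depend on past errors. Their theorems on the optimality of GCV assume geometric $\alpha$-mixing. Their Remark 2.1(i) suggests that some algebraic rates would also do, without saying which. They also report that the choice of series functions matters much less than the truncation. In this paper we find the critical algebraic rates, and show that they depend on the series functions.

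If the errors are independent of the whole design, one can condition on the design and use the theory of Li (1987). With feedback, the standard route is to show that the sample Gram matrix is comparable to its expectation. Baraud, Comte and Viennet (2001) did this for penalized selection under $\beta$-mixing. See also Ziemann and Tu (2022), where mixing enters through a burn-in time.

The closest result known to us is that of Chen and Christensen (2015). For $T^c$ trigonometric or spline terms and $\beta(n)=O(n^{-a})$, their Gram matrix bound needs $a>c/(1-c)$. For a univariate function of smoothness $s$, they obtain the optimal $L^2$ rate when $a>1/(2s)$.

We show that, for the average squared error, trigonometric series need only half this exponent. We also determine the size of the damage below the threshold. With $M$ trigonometric terms, $p\ge2$ and $M=T^c\le T^{1/2}$, the worst-case stochastic error is

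$$\frac MT+\frac{M^2}{T}\Big(\frac MT\Big)^{2a},\tag{1.2}$$

up to a factor $T^{o(1)}$, the lower bound holding along a subsequence. For additive linear splines with $p\ge2$ and $c\le1/3$, the exponent $c/(1-c)$ cannot be reduced at all.

The reason for (1.2) is as follows. A fraction $w\approx\beta(T/M)$ of the sample can behave almost arbitrarily, which spoils about $Mw$ eigenvalues of the Gram matrix. The Remez inequality keeps each of them above roughly $e^{-Mw}$. Feedback can exploit at most the resulting log-determinant, of order $(Mw)^2$, and we construct a process that exploits nearly all of it. Splines can vanish on an interval, so they have no such floor.

Two earlier ideas are essential here. The log-determinant bound for martingale regression is due to Lai and Wei (1982). Our examples embed short stretches of a bivariate recursion with a repeated explosive root, a known source of inconsistency for least squares; see Anderson (1959) and Phillips and Magdalinos (2013).

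Section 2 states the results, and Section 3 constructs the examples. The proofs are in the Appendix.

## 2. Critical Mixing Rates

Let $p$ be fixed and let $X_t$ have law $\mu$ on $[-1,1]^p$. For a vector $h=(h_1,\dots,h_p)$ of nonnegative integers, let $\mathcal F_h$ be the span of the functions $f_{ij}(x_i)$, $1\le j\le h_i$, $1\le i\le p$, and put $M(h)=\sum_ih_i$. Write $Y$, $G$ and $e$ for the vectors with entries $Y_t$, $g(X_t)$ and $e_t$. Let $P(h)$ project $R^T$ orthogonally onto the sample values of $\mathcal F_h$. The average squared error is

$$\hat D(h)=\frac1T|P(h)Y-G|^2=\frac{Q(h)+B(h)}T,\qquad Q(h)=e^\tau P(h)e,\quad B(h)=|G-P(h)G|^2.$$

The candidates form a nonempty set $H_T$ on which $T^d\le M(h)\le CT^c$, where $0<d\le c<1$. The coefficients of strong mixing and of absolute regularity of $(X_t,Y_t)$ are $\alpha(n)\le\beta(n)$.

**Assumption 2.1.** The process $(X_t,Y_t)$ is strictly stationary and $g$ is bounded. With $\Omega_{t-1}=\sigma\{X_s,\,s\le t;\ Y_s,\,s<t\}$,

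$$E[e_t|\Omega_{t-1}]=0,\qquad E[e_t^2|\Omega_{t-1}]=\sigma^2>0,\qquad E[e_t^4|\Omega_{t-1}]\le C.$$

**Assumption 2.2** (general series). We have $\alpha(n)=O(n^{-a})$. Each $\mathcal F_h$ has dimension $M(h)$, and

$$\sup_xf(x)^2\le C_0M(h)\int f^2d\mu,\qquad f\in\mathcal F_h.\tag{2.1}$$

**Assumption 2.3** (trigonometric series). We have $\beta(n)=O(n^{-a})$, and $\mu$ has a density bounded away from zero on $[-1,1]^p$. For each $i$, the system $\{f_{ij}\}$ is $\{\sin j\pi x\}_{j\ge1}$, or $\{\cos j\pi x\}_{j\ge1}$, or the two taken alternately.

**Remark 2.1.** Assumptions 2.2 and 2.3 are alternatives. Condition (2.1) holds under Assumption 2.3, and for uniformly bounded orthonormal systems. We need no smoothness of $g$, and no orthogonality between components or across time. GTW ask only that the conditional fourth moment be finite, whereas we bound it by a constant.

**Definition 2.1.** Let $RSS(h)=|Y-P(h)Y|^2$. The GCV choice $\hat h_G$ minimises $RSS(h)/\{1-M(h)/T\}^2$ over $H_T$. It is *asymptotically optimal* if $\hat D(\hat h_G)/\min_{H_T}\hat D(h)\to_p1$.

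**Theorem 2.1.** *Let Assumption 2.1 hold, and write $M=M(h)$.*

(i) *Under Assumption 2.2, if $c<1/2$ and $a>c/(1-c)$, then $Q(h)=\sigma^2M+o_p(M)$ uniformly over $H_T$.*

(ii) *Under Assumption 2.3, for every $a>0$ and $\epsilon>0$, uniformly over $H_T$,*

$$Q(h)=\sigma^2M+o_p\big(M+T^\epsilon M^2(M/T)^{2a}\big).$$

**Theorem 2.2.** *Let Assumption 2.1 hold. Then $\hat h_G$ is asymptotically optimal under the conditions of Theorem 2.1(i), and also under Assumption 2.3 with $a>c/\{2(1-c)\}$.*

For the converse we use the sine system and the *spline system*. The first $j$ functions of the latter span the odd continuous piecewise linear functions whose knots in $(0,1)$ are the first $j-1$ terms of $\frac12,\frac14,\frac34,\frac18,\dots$. The mesh lengths lie between $1/(2j)$ and $2/j$, so (2.1) holds for uniform $\mu$. We say that $g$ has *approximation order* $s$ if

$$\inf\{\sup|g-f|:f\in\mathcal F_{(j,\dots,j)}\}=O(j^{-s}).\tag{2.2}$$

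**Theorem 2.3.** *Let $p\ge2$, $0<d<c$, $H_T=\{h:T^d\le h_i\le T^c\text{ for all }i\}$ and $h^*=([T^c],\dots,[T^c])$. Consider either*

(a) *the sine system, with $c\le1/2$, $0<a<c/\{2(1-c)\}$ and $\kappa=2c-2a(1-c)$; or*

(b) *the spline system, with $c\le1/3$, $0<a<c/(1-c)$ and $\kappa=1-2a(1-c)$.*

*In both cases $\kappa>c$, and the following hold.*

(i) *There is a strictly stationary process $(X_t,e_t)$ such that*

- *$\beta(n)=O(n^{-a})$;*
- *$e_t$ is $N(0,1)$ and independent of $\Omega_{t-1}$;*
- *$X_t$ is uniform on $[-1,1]^p$, and $E[f_{ij}(X_{ti})f_{i'j'}(X_{t'i'})]=0$ whenever $t\ne t'$.*

*For every bounded $g$ and $\epsilon>0$, with probability tending to one along a sequence $T=T_k\to\infty$,*

$$Q(h^*)\ge T^{\kappa-\epsilon},\qquad \hat D(\hat h_G)\ge T^{\kappa-1-\epsilon}.$$

(ii) *Let $s>0$ satisfy $c_0=\max\{d,1/(2s+1)\}<c$. There is a process with the three listed properties such that, for every $g$ of approximation order $s$, with probability tending to one along a sequence $T_k\to\infty$,*

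$$\hat D(\hat h_G)\big/\min_{H_T}\hat D(h)\ge T^{c-c_0}.$$

The three theorems are proved in the Appendix.

**Remark 2.2.** In case (a), $T^\kappa\asymp M^2(M/T)^{2a}$ at $h^*$, so the exponent in Theorem 2.1(ii) is exact. The functions are bounded and continuous, and all the orthogonality relations in Assumption 2.3(ii) of GTW hold, including the serial ones. Apart from serial orthogonality, the conclusions also hold for alternating sines and cosines, with the same proof. For the range $c=7/30$ used in the examples of GTW, the two critical exponents are $7/46$ and $7/23$.

**Remark 2.3.** Let $p\ge2$, let $g$ have approximation order $s\ge1$, and take $h_i=[T^{1/(2s+1)}]$. Under Assumptions 2.1 and 2.3, the usual rate $\hat D(h)=O_p(T^{-2s/(2s+1)})$ holds if $a>1/(4s)$ and can fail if $a<1/(4s)$. For linear splines the dividing value is $1/(2s)$.

**Remark 2.4.** Our results concern the in-sample loss $\hat D$ used by GTW, and make no claim about integrated loss. We leave open the boundary values of $a$, the critical exponents for $p=1$, and whether $\alpha$-mixing suffices in Theorem 2.1(ii).

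## 3. Examples

Both examples follow one scheme. Coordinates $3,\dots,p$ are independent uniform variables, so we describe only the first two, and write $\mu_0$ for the uniform law on $[-1,1]^2$.

At level $k\ge1$ take $T=T_k$ and, suppressing $k$ where convenient, put

$$H=[T^c],\qquad \ell=\lceil TH^{-1}\log^3T\rceil,\qquad w=\frac{\ell^{-a}}{\log T},\qquad r=\frac{Hw}{\log^2T}.\tag{3.1}$$

In both cases $Hw$ grows like a positive power of $T$, up to logarithms. Let $T_1$ be large, and let $T_k$ grow so fast that

$$\sum_k\frac1{\log T_k}<\infty,\qquad\sum_kw_k\le\frac1{10},\qquad T_k\sum_{j>k}w_j\to0.\tag{3.2}$$

Choose disjoint intervals $J_k\subset[\frac14,\frac34]$ of lengths $w_k$, with middle thirds $J_k'$. Let $K_k$ be the set of $x$ for which $k$ is the largest index such that $|x_1|\in J_k$ or $|x_2|\in J_k$. Let $K_0$ be the rest of the square.

Take independent $N(0,1)$ errors $e_t$ and independent fair signs $\varsigma_t$. Independently of these, cut the time axis into the cycles of a stationary renewal process. Set $X_t=\varsigma_tZ_t$, where $Z_t$ depends on the type of the current cycle as follows. All random points are drawn independently.

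- An *ordinary cycle* has length one, and $Z_t$ is uniform on $K_0$. These cycles occupy a fraction $\mu_0(K_0)$ of the time.

- A *burst* of level $k$ has length $n$ and a site $z$ uniform on $J'\times J'$. Number its times $1,\dots,n$ and put
$$\xi_j=\varsigma_j\,\mathrm{sgn}(e_j),\qquad\vartheta_j=\sum_{i\le j}3^{-i}\xi_i,\qquad Z_j=z+\eta3^j(1,\vartheta_{j-1}).\tag{3.3}$$
These bursts occupy a fraction $\theta=rn/T$ of the time. Let $\pi_k$ be the law of $X_t$ at a uniformly chosen time of such a burst.

- A *pause* of level $k$ has length $\ell$. Throughout it, $Z_t$ stays at one point, drawn from the normalised version of $\mu_0|_{K_k}-\theta\pi_k$. These pauses occupy a fraction $\mu_0(K_k)-\theta$ of the time.

Thus each type is chosen with probability proportional to its time fraction divided by its length. It remains to specify $n$ and $\eta$.

**Example 3.1** (sines). Write $\cos(\pi J)=[y_0-\rho,y_0+\rho]$, $D=[H/8]$ and $\Theta=D\rho\asymp Hw$. Take $n=[Hw/\log T]$ and $\eta=e^{-\Theta/2}$.

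**Example 3.2** (splines). Take $n=[Tw/H]$ and $\eta=3^{-n}T^{-2}$.

In both examples,

$$n\le\ell,\qquad3^n\eta\le w/3,\qquad\theta\le w^2/\log^2T,\qquad rn=T^{\kappa-o(1)}.\tag{3.4}$$

Hence $\pi_k$ lives on $\pm(J\times J)\subset K_k$. Its $\mu_0$-density is at most $Cw^{-2}$, because the site is independent of the displacement in (3.3). The measure defining a pause is therefore nonnegative and symmetric. Adding the contributions of all types shows that $X_t$ has law exactly $\mu_0$.

The purpose of a burst is the following identity. The additive function

$$\lambda(x)=\eta^{-1}\{\vartheta_n(x_1-z_1)-(x_2-z_2)\}\tag{3.5}$$

satisfies $\lambda(Z_j)=\sum_{i=j}^n3^{j-i}\xi_i$. Consequently

$$\varsigma_j\lambda(Z_j)e_j\ge\tfrac12|e_j|,\qquad|\lambda(Z_j)|\le\tfrac32,\qquad1\le j\le n.\tag{3.6}$$

Two slopes thus fit the signs of all $n$ errors, although each regressor depends only on earlier errors. The pauses supply the mass that uniformity requires in $J$, while placing few distinct points there.

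## Appendix

### A.1. Technical lemmas

Constants $C,C'>0$ may change from line to line. Fix $h$ with $T^d/2\le M=M(h)\le CT^c$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(T^{-\gamma})$ for some $\gamma>0$, uniformly in such $h$.

Let $F(x)$ be the vector of an $L^2(\mu)$-orthonormal basis of $\mathcal F_h$, and put $F_t=F(X_t)$. By (2.1), $|F(x)|^2\le C_0M$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Predictable means $\Omega_{t-1}$-measurable.

**Lemma A.1.** *Let $v_t$ be predictable vectors and $A_0$ a fixed positive definite matrix. Put $A_t=A_0+\sum_{s\le t}v_sv_s^\tau$ and $N_t=\sum_{s\le t}v_se_s$. Then*

$$P\{N_T^\tau A_T^{-1}N_T>x,\ \log(\det A_T/\det A_0)\le y\}\le\sigma^2y/x.$$

**Proof.** We follow Lai and Wei (1982). Since $A_t^{-1}\le A_{t-1}^{-1}$ and $v_t^\tau A_t^{-1}v_t=1-\det A_{t-1}/\det A_t$,

$$E[N_t^\tau A_t^{-1}N_t|\Omega_{t-1}]\le N_{t-1}^\tau A_{t-1}^{-1}N_{t-1}+\sigma^2\log(\det A_t/\det A_{t-1}).$$

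Replace $v_t$ by zero from the first time that $\log(\det A_t/\det A_0)$ would exceed $y$. This is a predictable change. Now sum and apply Markov's inequality. ∎

**Lemma A.2.** *Let $v_t$ be predictable, with $|v_t|^2\le C_0M$ and $\sum_tv_tv_t^\tau\le2TI$. Put $S=T^{-1/2}\sum_tv_te_t$. Then, for every fixed vector $b$,*

$$E\Big(|S|^2-\frac{\sigma^2}T\sum_t|v_t|^2\Big)^2\le CM^{3/2},\qquad E(b^\tau S)^4\le C|b|^4.$$

**Proof.** Let $S(t)$ be the partial sums of $S$. The first difference is the sum of two martingales,

$$T^{-1}\sum_t|v_t|^2(e_t^2-\sigma^2)+2T^{-1/2}\sum_tS(t-1)^\tau v_te_t.$$

The first has variance at most $CM^2/T$. The second has variance $4\sigma^2T^{-1}\sum_tE\{S(t-1)^\tau v_t\}^2$.

Divide time into $j=\lceil M^{1/2}\rceil$ nearly equal stretches. Write $S(t-1)$ as its value $S'$ at the start of the stretch plus an increment. Each stretch has $T^{-1}\sum(S'^\tau v_t)^2\le2|S'|^2$, whose mean is at most $CM$. Each increment has mean squared length at most $CM/j$. The variance is therefore at most $C(jM+M^2/j)\le CM^{3/2}$.

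The second bound follows from the martingale Rosenthal inequality (Hall and Heyde (1980, Theorem 2.12)), since $T^{-1}\sum(b^\tau v_t)^2\le2|b|^2$. ∎

When the matrix bound in Lemma A.2 holds only w.h.p., we apply the lemma after setting $v_t=0$ from the first time the bound would fail.

**Lemma A.3.** *Let $\alpha(n)=O(n^{-a})$ with $0<a<1$. Let $\zeta_t$ be a centred function of $X_t$ with values in a Euclidean space and $|\zeta_t|\le1$. For $x\ge1$, with $C$ independent of the dimension,*

$$P\Big(\Big|\sum_{t\le T}\zeta_t\Big|\ge x\Big)\le CTx^{-1-a}.$$

**Proof.** We use a telescoping argument of the kind found in Rio (2017). Dehling and Philipp (1982) showed that bounded Hilbert-valued variables satisfy

$$|E\langle\zeta,\zeta'\rangle-\langle E\zeta,E\zeta'\rangle|\le C\alpha\|\zeta\|_\infty\|\zeta'\|_\infty,$$

where $\alpha$ is the mixing coefficient between them and $C$ is absolute.

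Let $N_t$ be the partial sums, with $N_t=0$ for $t\le0$, and put $\Phi(y)=(x^2+|y|^2)^{1/2}$. Its gradient has length at most one and Lipschitz constant $1/x$. Hence

$$\Phi(N_t)-\Phi(N_{t-1})\le\langle\nabla\Phi(N_{t-1}),\zeta_t\rangle+1/(2x).$$

With $q=\lceil x\rceil$, write $\nabla\Phi(N_{t-1})$ as $\nabla\Phi(N_{t-q})$ plus $q-1$ successive differences, each of length at most $1/x$. The right side above then has mean at most

$$C\Big\{\alpha(q)+x^{-1}\sum_{i<q}\alpha(i)+x^{-1}\Big\}\le Cx^{-a}.$$

Thus $E\Phi(N_T)-x\le CTx^{-a}$. Apply Markov's inequality to $\Phi(N_T)-x\ge0$. ∎

For the last lemma let Assumption 2.3 hold. Put $q=[T^{1-4\delta}/M]$ and $w=Cq^{-a}\ge\beta(q)$. Here $\delta\in(0,d/4)$ is so small that $w\le T^{-4\delta}$ for large $T$. (This $w$ is used until the end of A.2.1 and is not that of Section 3.) For a large constant $C_1$, define

$$u=C_1(MT^\delta w+\log T),\qquad\Lambda=MT^{-2\delta}+T^{2\delta}M^2w^2.$$

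Then $u=o(M)$ and $u\le C\Lambda$.

Let $\mathcal I$ be a segment of consecutive times with $|\mathcal I|\asymp T$. We thin it in the manner of a maximal coupling. Adjoin independent uniform variables $U_t$ on $[0,1]$, all known from the start. For $t\in\mathcal I$, let $\mathcal G_t$ be generated by the $(X_s,U_s)$ with $s\in\mathcal I$, $s<t$ and $s\equiv t\pmod q$. Let $\mu_t$ be the conditional law of $X_t$ given $\mathcal G_t$, and let $b_t$ be its total variation distance from $\mu$. Put

$$\chi_t=1\Big\{U_t\le\frac{d(\mu\wedge\mu_t)}{d\mu_t}(X_t)\Big\}.$$

Then $\chi_t$ is predictable, $E(1-\chi_t)=Eb_t\le w$, and

$$\mu(A)-b_t\le P(X_t\in A,\chi_t=1|\mathcal G_t)=(\mu\wedge\mu_t)(A)\le\mu(A).\tag{A.1}$$

**Lemma A.4.** *Let $W=|\mathcal I|^{-1}\sum_{t\in\mathcal I}\chi_tF_tF_t^\tau$. With high probability, $\sum_{\mathcal I}(1-\chi_t)\le T^{1+\delta}w$ and*

$$T^{-1}e^{-u}I\le W\le(1+T^{-\delta})I,\qquad\operatorname{tr}W=M(1+o(1)),$$

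$$\|W-I\|_F^2\le C\Lambda,\qquad\operatorname{tr}W-M-\log\det W\le C\Lambda.$$

**Proof.** The first assertion is Markov's inequality.

*Step 1: few eigenvalues are small.* We use the matrix Freedman inequality of Tropp (2011). For symmetric $M\times M$ martingale differences of norm at most $R$, with predictable quadratic variation of norm at most $v$, the sum has norm at least $x$ with probability at most $2M\exp\{-x^2/(2v+2Rx/3)\}$.

Each residue class modulo $q$ in $\mathcal I$ has $n\asymp MT^{4\delta}$ elements. Apply the inequality to the conditionally centred $\chi_tF_tF_t^\tau$ in a class, with $R=C_0M$, $v=C_0Mn$ and $x=nT^{-\delta}$. By (A.1), w.h.p. every class satisfies

$$\frac1n\sum\chi_tF_tF_t^\tau=I+E_1-E_2,\qquad\|E_1\|\le T^{-\delta},\quad0\le E_2\le I,\quad\operatorname{tr}E_2\le\frac{C_0M}n\sum b_t.\tag{A.2}$$

The same holds for the first half of the first class and, by averaging, for $W$. By Markov's inequality, the averages of $b_t$ over $\mathcal I$ and over the first class are at most $T^\delta w$ w.h.p. Thus $W$ has at most $j_0=CMT^\delta w$ eigenvalues below $1/2$, and so does the average over the first half of the first class.

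*Step 2: no function is tiny nearly everywhere.* We use the trigonometric Remez inequality (Borwein and Erdélyi (1995, Theorem 5.1.2)). If a trigonometric polynomial of degree at most $M$ is bounded by one on $[-\pi,\pi]$ outside a set of measure $\nu\le\pi/2$, then it is bounded by $e^{4M\nu}$.

Let $f=v^\tau F$ with $|v|=1$, so that $\sup|f|\ge1$. Its components have Lebesgue mean zero, so one of them has oscillation at least $1/p$. As a function of that coordinate, with the others fixed arbitrarily, $|f|$ has supremum at least $1/(2p)$. The Remez inequality, Fubini's theorem and the lower bound on the density give

$$\mu\{|v^\tau F|\ge e^{-u/4}\}\ge c_1u/M,\tag{A.3}$$

where $c_1>0$ does not depend on $v$ or $C_1$.

*Step 3: the smallest eigenvalue.* Let $\Gamma$ be $e^{-u}I$ plus the running sum of $\chi_tF_tF_t^\tau$ along the first class. Put $\Psi=\log\det(I+\Gamma^{-1})\ge0$. By Step 1, halfway through the class we have

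$$\Psi\le2uj_0+CM/n\le2uj_0+1.$$

Adding $F_tF_t^\tau$ decreases $\Psi$ by

$$\log(1+F_t^\tau\Gamma^{-1}F_t)-\log\{1+F_t^\tau(\Gamma+I)^{-1}F_t\}\ge0.\tag{A.4}$$

In the second half of the class, let $v_t$ be a $\mathcal G_t$-measurable unit eigenvector for the smallest eigenvalue of the current $\Gamma$. Call $t$ a *hit* if $\chi_t=1$ and $|v_t^\tau F_t|\ge e^{-u/4}$.

Suppose that the final $\Gamma$ has an eigenvalue at most $2e^{-u}$. Then so does every earlier $\Gamma$. At each hit, (A.4) is therefore at least $u/2-\log(2+2C_0M)\ge u/4$. The number $N$ of hits is then at most $8j_0+1\le Cu$.

On the other hand, let $p_t$ be the conditional probability of a hit. By (A.1) and (A.3), for $C_1$ large, w.h.p.

$$\sum p_t\ge n\{c_1u/(3M)-T^\delta w\}\ge C'T^{4\delta}u.$$

Since $E\exp\{(1-e^{-1})\sum p_t-N\}\le1$, these two bounds hold together with probability at most $\exp(-C'T^{4\delta})$. Hence $W\ge T^{-1}e^{-u}I$ w.h.p.

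*Step 4: conclusion.* The upper bound on $W$, its trace and the Frobenius bound follow from (A.2). In the sum $\sum(\lambda-1-\log\lambda)$ over the eigenvalues of $W$, those with $\lambda\ge1/2$ contribute at most $2\|W-I\|_F^2$. The others contribute at most $j_0(u+\log T)\le C\Lambda$. ∎

### A.2. Proofs of Theorems 2.1–2.3

#### A.2.1. Proof of Theorem 2.1

To control also the cross term needed for GCV, define

$$\bar Q(h)=\sup\Big\{\frac1T\Big(\sum_t\psi(X_t)e_t\Big)^2:\ \psi=f+\lambda g,\ f\in\mathcal F_h,\ \sum_t\psi(X_t)^2+\lambda^2\le T\Big\}.\tag{A.5}$$

Orthogonalising $G$ against $\mathcal F_h$ gives

$$\bar Q(h)=Q(h)+\frac{\{e^\tau(I-P(h))G\}^2}{B(h)+1}.\tag{A.6}$$

Let $R=0$ in case (i) and $R=T^\epsilon M^2(M/T)^{2a}$ in case (ii). We show that for every fixed $\nu\in(0,1/2)$, w.h.p.

$$\sigma^2M-\nu(M+R)\le Q(h)\le\bar Q(h)\le\sigma^2M+\nu(M+R).\tag{A.7}$$

This suffices. For $2^j\le M(h)<2^{j+1}$, round the coordinates of $h$ down and up to multiples of $[\nu2^j/p]$. Only $O(\log T)$ vectors arise, so (A.7) holds for all of them together with probability tending to one. Both $Q$ and $\bar Q$ increase with $h$, and $\nu$ is arbitrary. Hence, uniformly over $H_T$,

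$$Q(h)=\sigma^2M+o_p(M+R),\qquad\bar Q(h)-Q(h)=o_p(M+R).\tag{A.8}$$

**Case (i).** Since $c<1/2$, we may assume $a<1$. Choose $\delta\in(0,d/4)$ with $(1-c-2\delta)(1+a)>1$, and use Lemma A.3 with $x=T^{1-2\delta}/M$. Applied to $F_tF_t^\tau-I$, it shows that $V=T^{-1}\sum F_tF_t^\tau$ satisfies $\|V-I\|_F\le CT^{-2\delta}$ w.h.p. With $S=T^{-1/2}\sum F_te_t$, Lemma A.2 then gives

$$Q=S^\tau V^{-1}S=\sigma^2M(1+o(1))\quad\text{w.h.p.}$$

It remains to bound the last term of (A.6). Let $\hat f\in\mathcal F_h$ be the least squares fit to $G$. Put $\Delta_t=g(X_t)-\hat f(X_t)$ and $\varrho^2=(B+1)/T\in[1/T,C]$. We compare $\hat f$ with one of a few nonrandom functions.

For $K>0$, let $[\cdot]_K$ denote clipping to $[-K,K]$. Let $f_K\in\mathcal F_h$ minimise the expected Huber loss of $g-f$ with threshold $K$. Then the vector

$$\Xi(f)=T^{-1}\sum_tF_t[g(X_t)-f(X_t)]_K$$

has mean zero at $f_K$. Take $K$ to be the power of two with $K/2<T^\delta M^{1/2}\varrho\le K$. It has $O(\log T)$ possible values, so Lemma A.3 gives $|\Xi(f_K)|\le CT^{-\delta}\varrho$ w.h.p.

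At most $4T^{1-2\delta}/M$ times have $|\Delta_t|>K/2$, and their contribution to $V$ has norm $O(T^{-2\delta})$. If $f=\hat f+v^\tau F$ with $|v|\le\varrho$, clipping acts only at these times and changes each value by at most $|\Delta_t|$. Therefore

$$\Xi(f)=-Vv+O(T^{-\delta}\varrho).$$

Since $-\Xi$ is the gradient of a convex function, its radial component increases along rays from $\hat f$. It follows that $f_K=\hat f+v^\tau F$ with $|v|\le CT^{-\delta}\varrho$.

In particular $1+\sum(g-f_K)^2(X_t)\le CT\varrho^2\le CT$. Apply the scalar case of Lemma A.1, with $x=T^\delta$ and $y=C\log T$, to each possible $K$. We obtain w.h.p.

$$\Big|\sum\Delta_te_t\Big|\le\Big|\sum(g-f_K)(X_t)e_t\Big|+T^{1/2}|v||S|\le CT^{1/2}\varrho\,(T^{\delta/2}+T^{-\delta}M^{1/2}).$$

Thus $\bar Q-Q=o(M)$, which proves (A.7).

**Case (ii), upper bound.** Take $\delta$ as for Lemma A.4, with also $(6+8a)\delta<\epsilon$, so that $T^{6\delta}M^2w^2=o(R)$. Split time into $m\ge4$ nearly equal segments $\mathcal I_l$, where $m$ is fixed and constants may depend on it. Apply Lemma A.4 to each segment, obtaining indicators $\chi_t$ and matrices $W_l$. Put

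$$S_l=T^{-1/2}\sum_{\mathcal I_l}\chi_tF_te_t,\qquad S=\sum_lS_l.$$

By Lemma A.2, w.h.p.

$$|S|^2=\sigma^2M(1+o(1)),\qquad|S_l|^2=m^{-1}\sigma^2M(1+o(1)).\tag{A.9}$$

For $\psi$ as in (A.5), let $z_j=|\mathcal I_j|^{-1}\sum_{\mathcal I_j}\chi_tF_t\psi(X_t)$. We claim that if $|l-j|\ge2$, then w.h.p., simultaneously for all such $\psi$,

$$\Big|T^{-1/2}\sum_{\mathcal I_l}\psi(X_t)e_t-z_j^\tau S_l\Big|^2\le CT^\delta\Lambda.\tag{A.10}$$

Write $W=W_j$. Let $\tilde g=g-b^\tau F$ be the residual function from regressing $g$ on $F$ over the times of $\mathcal I_j$ with $\chi_t=1$. Then $b^\tau Wb\le\sup g^2$, so $|b|^2\le CTe^u$. Write $\psi=\phi^\tau F+\lambda\tilde g$. By orthogonality,

$$z_j=W\phi,\qquad\phi^\tau W\phi\le|\mathcal I_j|^{-1}\sum_{\mathcal I_j}\psi(X_t)^2\le C.\tag{A.11}$$

Define

$$v_t=\begin{pmatrix}(I-\chi_tW)F_t\\ \tilde g(X_t)\end{pmatrix},\quad A_0=\begin{pmatrix}TW&0\\0&1\end{pmatrix},\quad A=A_0+\sum_{\mathcal I_l}v_tv_t^\tau,\quad N=\sum_{\mathcal I_l}v_te_t.$$

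These do not depend on $\psi$. The vector $\omega=(\phi^\tau,\lambda)^\tau$ satisfies $\omega^\tau v_t=\psi(X_t)-\chi_tz_j^\tau F_t$. By (A.11) and $W,W_l\le2I$, we have $\omega^\tau A\omega\le CT$. The left side of (A.10) equals $(\omega^\tau N)^2/T$, and so is at most $CN^\tau A^{-1}N$.

The upper left block of $A$ is $T(W+\tilde V)$, where

$$\operatorname{tr}\tilde V\le2\|I-W\|_F^2+C_0MT^\delta w\le C\Lambda.$$

Fischer's determinant inequality, the bound $\log\det(W+\tilde V)\le\operatorname{tr}(W+\tilde V)-M$ and Lemma A.4 give, w.h.p.,

$$\log\frac{\det A}{\det A_0}\le(\operatorname{tr}W-M-\log\det W)+\operatorname{tr}\tilde V+\log\Big(1+\sum_{\mathcal I_l}\tilde g(X_t)^2\Big)\le C\Lambda.$$

The joint law of the two segments, including their $U_t$, is within $\beta([T/m])=O(T^{-a})$ of the product law in total variation. Under the product law, condition on segment $j$. Then $A_0$ is fixed and the $v_t$ are predictable, so Lemma A.1 applies with $y=C\Lambda$ and $x=T^\delta\Lambda$. This proves (A.10).

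For each $l$, average over the $m-3$ indices $j\notin\{l-1,l,l+1\}$, read modulo $m$. Summing over $l$ gives

$$T^{-1/2}\sum_t\psi(X_t)e_t=\frac1{m-3}\sum_jz_j^\tau(S-S_{j-1}-S_j-S_{j+1})+O\big((T^\delta\Lambda)^{1/2}\big).$$

By (A.11) and $W_j\le(1+T^{-\delta})I$, we have $\sum_j|z_j|^2\le m(1+o(1))$. Together with (A.9), this yields

$$\bar Q^{1/2}\le\frac m{m-3}\big(1+3m^{-1/2}+o(1)\big)\sigma M^{1/2}+C(T^\delta\Lambda)^{1/2}.$$

Since $T^\delta\Lambda=o(M+R)$, a large $m$ gives the upper bound in (A.7).

**Case (ii), lower bound.** If $T^{6\delta}Mw^2>1$, then $M=o(R)$ and the bound is trivial. Suppose otherwise, and put $f=S^\tau F$.

Nikolskii's inequality, applied to each additive component, gives $\sup f^4\le CM\int f^4dx$. By Lemma A.2, $\sup f^2\le T^\delta M^{3/2}$ w.h.p. Thus

$$T^{-1}\sum_tf(X_t)^2\le(1+T^{-\delta})|S|^2+T^{2\delta}M^{3/2}w=\sigma^2M(1+o(1)).$$

The vector $S'=T^{-1/2}\sum(1-\chi_t)F_te_t$ has $E|S'|^2\le CMw$. Hence, w.h.p.,

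$$T^{-1/2}\sum_tf(X_t)e_t=|S|^2+S^\tau S'=\sigma^2M(1+o(1)).$$

The lower bound follows from

$$Q(h)\ge\Big(\sum_tf(X_t)e_t\Big)^2\Big/\sum_tf(X_t)^2,\qquad f\in\mathcal F_h.\tag{A.12}$$

This completes the proof. ∎

#### A.2.2. Proof of Theorem 2.2

If $a>c/\{2(1-c)\}$, a small $\epsilon$ makes $R=o(M)$ in case (ii). In both cases, (A.6) and (A.8) then give, uniformly over $H_T$,

$$Q=\sigma^2M(1+o_p(1)),\qquad e^\tau(I-P(h))G=o_p(Q+B).$$

Hence $RSS(h)=|e|^2-Q+B+o_p(Q+B)$. Since $|e|^2/T\to_p\sigma^2$ and $M/T\to0$,

$$\frac{RSS(h)}{(1-M/T)^2}=|e|^2+2\sigma^2M-Q+B+o_p(Q+B)=|e|^2+T\hat D(h)\{1+o_p(1)\},$$

uniformly over $H_T$. The term $|e|^2$ does not depend on $h$, and the theorem follows. ∎

#### A.2.3. Proof of Theorem 2.3

We use the processes and notation of Section 3.

*Step 1: the three properties.* Uniformity was checked in Section 3. The regressor $X_t$ involves only errors before time $t$, so $e_t$ is independent of $\Omega_{t-1}$. Serial orthogonality holds because the series functions are odd and $\varsigma_t$ is independent of $Z_t$ and of the past.

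Let $L$ be the length of a cycle. Ordinary cycles occupy at least $4/5$ of the time, so $EL\le5/4$. By (3.1), (3.2) and (3.4),

$$EL^{1+a}\le C\Big(1+\sum_kw_k\ell_k^a\Big)<\infty.$$

Among the times $1,\dots,j$, the number that do not start a cycle is at most $L_0+\sum_{i\le j}(L_i-1)$. Here $L_0$ is the length of the cycle covering time zero, and $L_1,L_2,\dots$ are the subsequent lengths. Since $EL_0^a<\infty$, we have $P(L_0\ge j/8)=O(j^{-a})$. As $a<1$, the inequality of von Bahr and Esseen (1965) gives

$$E\Big|\sum_{i\le j}(L_i-EL)\Big|^{1+a}\le Cj.$$

So, with probability $1-O(j^{-a})$, more than half of the times $1,\dots,j$ start a cycle.

Two independent copies of the process therefore start a cycle simultaneously in $[1,j]$ with probability $1-O(j^{-a})$. Switch from the first copy to the second at the first such time. This preserves the law, and the second copy is independent of the past of the first. Hence $\beta(j)=O(j^{-a})$.

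*Step 2: the sample of size $T=T_k$.* The following hold with probability tending to one.

- No cycle of level above $k$ meets the sample, by (3.2).
- At most $r$ pauses of level $k$ meet it, since their expected number is at most $2w(T+\ell)/\ell=o(r)$.
- No burst of level $k$ is cut by an end of the sample, since $\theta\to0$.
- Between $r/3$ and $2r$ bursts of level $k$ occur. Indeed, between $T/2$ and $T$ cycles start, and successive cycles are such bursts independently with probability $(r/T)EL$.

Ordinary cycles and cycles of lower level have $|X_{t1}|,|X_{t2}|\notin J$.

For $i=1,2$, the *nodes* on axis $i$ are the $i$th coordinates of the burst sites of level $k$, together with the values $|X_{ti}|\in J$ taken during pauses. Each axis has at most $3r$ nodes.

We construct $f\in\mathcal F_{h^*}$ and a collection of at least $r/4$ bursts, selected independently of the errors, such that

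$$|f(X_t)-\varsigma_t\lambda(Z_t)|\le T^{-2}\ \text{ in these bursts},\qquad|f(X_t)|\le T^{-2}\ \text{ at all other times}.\tag{A.13}$$

Here $\lambda$ is the function (3.5) of the burst concerned.

*Step 3: splines.* Select a burst if, on both axes, its site is further than $10/H$ from every other node and further than $T^{-2}$ from every knot. A burst fails this test with probability $O(r/(Hw)+HT^{-2})=o(1)$. So at least $r/4$ bursts are selected, with probability tending to one.

On each axis, the points $Z_t$ of a selected burst lie in one mesh interval. On that interval let $f_i$ equal the $i$th term of (3.5), and let it fall linearly to zero across the two adjacent intervals. Do this for all selected bursts, put $f_i=0$ elsewhere on $[0,1]$, and extend it to an odd function. Then $f=f_1+f_2$ satisfies (A.13) with no error.

*Step 4: sines.* Select all the bursts of level $k$. Except with probability $O(r^2T^{-4}/w)=o(1)$, each site is at least $T^{-4}$ from every other node on both axes. Let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and put

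$$\mathcal E(x)=\mathcal T_D\Big(1+\tfrac12\{\rho^2-(\cos\pi x-y_0)^2\}\Big).$$

For $|x|\notin J$ the argument lies in $[-1,1]$. For $x\in J'$ and large $k$ we have $|\cos\pi x-y_0|\le\rho/2$. The identity $\mathcal T_D(\cosh v)=\cosh Dv$ and the inequality $\sqrt3/2>0.85$ therefore give

$$|\mathcal E|\le1\ \text{ for }|x|\notin J,\qquad|\mathcal E|\le e^\Theta\ \text{ everywhere},\qquad\mathcal E\ge e^{0.85\Theta}\ \text{ on }J'.$$

Fix an axis $i$, with nodes $z^{(l)}$. For each burst node $z^{(j)}$ let

$$\phi_j(x)=\sin(\pi x)\,\mathcal E(x)\,(\cos\pi x-\cos\pi z^{(j)})\prod_{l\ne j}(\cos\pi x-\cos\pi z^{(l)})^2.$$

This is a sine polynomial of degree at most $2D+6r<H/3$. It vanishes at every node, and its derivative vanishes at every node but $z^{(j)}$. Since $r\log T=o(\Theta)$,

$$|\phi_j'(z^{(j)})|\ge e^{0.85\Theta-o(\Theta)},\qquad|\phi_j|\le e^{o(\Theta)}|\mathcal E|.$$

Set $f_i=\sum_jd_j\phi_j/\phi_j'(z^{(j)})$, where $d_j$ is the slope in $x_i$ of (3.5) for burst $j$. As $|d_j|\le e^{\Theta/2}$,

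$$|f_i(x)|\le e^{-0.35\Theta+o(\Theta)}\ \text{ for }|x|\notin J,\qquad\sup|f_i|\le e^{0.65\Theta+o(\Theta)}.$$

Bernstein's inequality gives $\sup|f_i''|\le(\pi H)^2\sup|f_i|$. Within a burst, the displacement from the site is at most $3^n\eta=e^{-\Theta/2+o(\Theta)}$. So, at the points $Z_t$ of the burst, $f_i$ differs from its tangent at the site by at most $e^{-0.35\Theta+o(\Theta)}$.

Finally, $f_i$ is odd, it vanishes at the pause nodes, and $\Theta/\log T\to\infty$. Thus $f=f_1+f_2$ satisfies (A.13).

*Step 5: conclusion of (i).* Let $N\ge rn/4$ be the number of times in selected bursts. These times are independent of the errors, so the sum of $|e_t|$ over them exceeds $N/2$ with probability tending to one. By (3.6) and (A.13),

$$\sum_tf(X_t)e_t\ge N/5,\qquad\sum_tf(X_t)^2\le3N.$$

Now (A.12) and (3.4) give $Q(h^*)\ge N/75\ge T^{\kappa-o(1)}$.

Every candidate space is contained in $\mathcal F_{h^*}$. By Pythagoras' theorem and the definition of $\hat h_G$,

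$$|P(h^*)Y-P(\hat h_G)Y|^2=RSS(\hat h_G)-RSS(h^*)\le RSS(h^*)\{(1-pH/T)^{-2}-1\}=O_p(H).$$

Hence $\{T\hat D(\hat h_G)\}^{1/2}\ge Q(h^*)^{1/2}-O_p(H^{1/2})$. Since $\kappa>c$, this proves (i).

*Step 6: proof of (ii).* Write $a^*(c)$ for $c/\{2(1-c)\}$ in case (a) and for $c/(1-c)$ in case (b). Choose $a'\ge a$ with $a^*(c_0)<a'<a^*(c)$. Take the process of (i) for $a'$, and let $\kappa'>c$ be its exponent. It also has $\beta(n)=O(n^{-a})$.

Theorem 2.1, with $c_0$ in place of $c$, applies to the candidate $h^0=(\lceil T^{c_0}\rceil,\dots,\lceil T^{c_0}\rceil)$. With (2.2), it gives

$$T\hat D(h^0)=O_p(T^{c_0}+T^{1-2sc_0})=O_p(T^{c_0}).$$

By (i), $T\hat D(\hat h_G)\ge T^{\kappa'-\epsilon}$ with probability tending to one along $T_k$. Taking $\epsilon<\kappa'-c$ completes the proof. ∎
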